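# Collapse of the MAP Estimator in Multi-Robot Relative Localization with Densely Sampled Angle and Self-Displacement Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative localization from inter-robot angles and self-displacements is often posed as a maximum a posteriori (MAP) problem, and much effort goes into reaching its global optimum. We ask whether this optimum improves when a given motion is sampled more densely. We consider a fixed nondegenerate motion, sampled $N\to\infty$ times with independent Gaussian noise. The angle noise is fixed and lies below a bound set by the geometry, and each displacement has noise level $s$.

Firstly, we prove that when $Ns$ exceeds a constant, the MAP estimate collapses: the whole estimated formation has size $O(s)$ in probability. This occurs at every instant under a flat prior, and after an initial transient under any other prior on the initial state. Secondly, for nearly regular tetrahedra with unsigned face angles and small angle noise, collapse already occurs when the team's displacement per sample is at most $0.98s$. Thirdly, for localizable motions and a flat prior, the threshold is sharp in order, since the MAP estimate attains the optimal error rate when $Ns$ is below another constant. Lastly, in the same setting, understating the displacement noise in the cost attains the optimal rate $N^{-1/2}+s\sqrt N$ whenever $s\sqrt N\to0$. Thus, for $N^{-1}\ll s\ll N^{-1/2}$, the data determine the formation while the correctly specified MAP estimate converges to a point.

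## 1 Introduction

A team of robots can cooperate only if its members know their relative positions and orientations. Angle sensors supply the shape of the formation but not its size, which must be inferred from the robots' self-displacements.

Existing methods fall broadly into algebraic and probabilistic ones. Algebraic methods solve the equations satisfied by noiseless measurements (Zhou and Roumeliotis, 2013; De et al., 2026). Probabilistic methods maximize a likelihood or a posterior density over whole trajectories (Nerurkar et al., 2009). Such problems are non-convex, which has motivated relaxations that certify global optimality (Rosen et al., 2019). Liang et al. (2026) combine both approaches for angles and self-displacements in 3-D. They derive linear equations, turn the solution into an initial value and a learned prior, and use these to approach the global optimum of the MAP problem.

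This raises the question of whether the global optimum is the right target when measurements are plentiful. Three lines of work are close to it.

The first gives positive guarantees. Hu et al. (2025) establish consistency for angle-of-arrival source localization, where the number of unknowns is fixed. Dutra et al. (2014) identify limits of MAP paths as the discretization of the dynamics is refined. In our problem, each refinement brings new noise as well as new unknowns.

The second concerns surrogate costs. Pseudolinear bearing estimators have a range bias (Aidala and Nardone, 1982), and Euclidean consistency objectives can favor contraction (Giberna et al., 2026). Their residuals decrease when the scene shrinks. The MAP cost has no such evident defect, because its angle residuals do not depend on scale.

The third is statistical. Maximum likelihood can fail when unknowns accumulate with the data (Neyman and Scott, 1948), and a search over a non-convex model can fit more noise than its dimension suggests (Tibshirani, 2015; Janson et al., 2015). Our mechanism belongs to this family. To our knowledge, neither the collapse nor its threshold has been established before.

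We make four contributions. All concern a fixed nondegenerate motion, independent Gaussian noise, a fixed angle noise below a geometric bound, and a large number $N$ of samples.

Firstly, we prove that a formation whose size is of the order of the displacement noise $s$ lowers the expected cost by a positive amount per sample (Theorem 1).

Secondly, we deduce that every global MAP estimate collapses once $Ns$ exceeds a constant (Theorem 2). A prior on the initial state can only delay this. We make the constant explicit for nearly regular tetrahedra with precise unsigned face angles (Proposition 1).

Thirdly, for localizable motions and a flat prior, we show that MAP has the optimal error rate when $Ns$ is small. Changing one weight retains the optimal rate whenever $s\sqrt N\to0$ (Theorem 3 and Proposition 2).

Lastly, in that setting with $Ns$ equal to a large constant, we show that an accurate local optimum coexists with the collapsed global one (Corollary 1).

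Section 2 sets up the problem. Sections 3 and 4 treat collapse and consistent estimation, respectively, and Section 5 gives extensions. The proofs are in the appendices.

## 2 Preliminaries and problem formulation

### 2.1 Notations

The main symbols are listed in Table 1. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\Delta x_k=x_k-x_{k-1}$. The positive constants $c,C$ may change between lines and never depend on $N$ or $s$. Consistency means convergence in probability to the true value.

**Table 1.** Main symbols.

| Symbol | Meaning |
|---|---|
| $p(t)\in\mathbb R^{3n}$, $t\in[0,1]$ | Stacked positions of $n$ robots in robot 1's frame, a $C^1$ curve |
| $v$ | Maximum of $\lvert\dot p(t)\rvert$ |
| $\mathcal X$, $D=3n-3$ | Space of formations with centroid zero, and its dimension |
| $\Pi$ | Orthogonal projection onto $\mathcal X$ |
| $x^*(t)=\Pi p(t)$ | True formation |
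| $t_k=k/N$, $x_k^*=x^*(t_k)$ | Sampling instants and sampled formation |
| $\theta=(\theta_2,\dots,\theta_n)$ | Yaw angles of the local frames relative to robot 1's |
| $R_\theta$ | Block-diagonal matrix rotating robot $i$'s vector by $\theta_i$, with $\theta_1=0$ |

### 2.2 Angle and self-displacement measurements

The $m$ measured angles form a bounded Borel map $y:\mathcal X\to\mathbb R^m$ with $y(cx)=y(x)$ for $c>0$. Where an angle is undefined, we assign to $y$ one of its limit values. This does not change the infimum of the cost below.

Let $\alpha(t)=y(x^*(t))$ and $d_k=p(t_k)-p(t_{k-1})$. For $k=1,\dots,N$, the measurements are

$$
\tilde\alpha_k=\alpha(t_k)+\sigma\eta_k,\qquad \tilde d_k=R_{\theta^*}^{-1}(d_k+s\xi_k),
$$

where all $\eta_k$ and $\xi_k$ are independent standard Gaussian vectors. This is the isotropic noise model of Liang et al. (2026). The level $\sigma>0$ is fixed, while $s>0$ may depend on $N$. For example, an odometer with Brownian drift has $s\propto N^{-1/2}$. By shifting $\theta$, we take the true orientation $\theta^*$ to be zero.

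### 2.3 Problem formulation

For a path $x=(x_0,\dots,x_N)$ in $\mathcal X$ and an assumed noise level $\bar s>0$, define

$$
J_{\bar s}(x,\theta)=F(x_0,\theta)+\frac1{\sigma^2}\sum_{k=1}^N|\tilde\alpha_k-y(x_k)|^2+\frac1{\bar s^2}\sum_{k=1}^N|\Delta x_k-\Pi R_\theta\tilde d_k|^2. \tag{1}
$$

The prior term $F$ is bounded below and finite somewhere. It may take the value $+\infty$ and may depend on the data, so it also absorbs any angles measured at $t_0$. A flat prior is $F=0$.

With $\bar s=s$, (1) is twice the negative log-posterior, up to a constant. It is the batch MAP cost of Liang et al. (2026) in centered coordinates, in which the displacement noise has covariance $s^2I$.

A *minimizer* of a cost is any point within $1$ of its infimum, and a *MAP estimate* is a minimizer of $J_s$. Our aim is to describe MAP estimates as $N\to\infty$. Accuracy is measured by

$$
\operatorname{err}(x,\theta)=\max_k|x_k-x_k^*|+|\theta|.
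$$

## 3 Collapse of the MAP estimator

We begin with two assumptions.

**Assumption 1.** For every $t$, $x^*(t)\ne0$, and $y$ is smooth with constant nonzero rank near $x^*(t)$.

**Assumption 2.** There is $\rho>2\sigma\sqrt m$ such that every nonzero discontinuity point of $y$ has a neighborhood on which $|y(x)-\alpha(t)|\ge\rho$ for all $t$.

Assumption 2 says that the noise is too small for a partly degenerate formation, such as one with two coincident robots, to imitate the true angles.

**Remark 1.** Consider four robots that are never coplanar, with one of two angle sets:

a) the twelve unsigned face angles;

b) the face angles, signed or unsigned, together with the angles to the $Z$-axis and the projected angles of Liang et al. (2026), provided that no face is ever vertical.

Assumption 1 holds with rank five in case a) and seven in case b). Assumption 2 holds for all sufficiently small $\sigma$. Otherwise, by compactness, some unit formation $w$ would be a limit both of discontinuity points and of formations whose angles tend to some $\alpha(t)$. By the law of sines, $w$ would be similar to $x^*(t)$, and in case b) the similarity would preserve the vertical. But $y$ is continuous near such a formation.

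### 3.1 Collapse gain

A large formation cannot change shape fast enough to follow the angle noise, so it pays about $\mathbb E|\eta_k|^2=m$ per sample in (1). To describe what a small formation pays, we measure lengths in units of $s$.

**Definition 1.** Let $\eta_k\in\mathbb R^m$ and $\zeta_k\in\mathcal X$ be independent standard Gaussian vectors. For $\alpha\in\mathbb R^m$ and a path $X_0,\dots,X_T$, set

$$
\mathcal C(X)=\sum_{k=1}^T\left(\Big|\eta_k-\frac{y(X_k)-\alpha}{\sigma}\Big|^2+|\Delta X_k-\zeta_k|^2\right),\qquad
\mathcal E_T(\alpha)=\mathbb E\inf_{X_0=X_T=0}\mathcal C(X).
$$

The *collapse gain* is $\gamma(\alpha)=m-\inf_T\mathcal E_T(\alpha)/T$.

Concatenating paths shows that $\mathcal E_T$ is subadditive in $T$, so $\mathcal E_T/T\to m-\gamma$. Since $y$ is bounded, the functions $\mathcal E_T/T$ share a Lipschitz constant on each bounded set. The convergence is therefore uniform on such sets, and $\gamma$ is continuous. Put $\gamma_*=\min_t\gamma(\alpha(t))$.

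**Theorem 1.** *Under Assumption 1, $\gamma_*>0$ for every $\sigma>0$.*

Appendix I gives the proof. Linearization does not reveal this gain. At any fixed scale, a linearized fit has $m+D$ residuals and $D$ unknowns per sample, and its expected cost per sample is $m$. The gain comes from choosing, on each time interval, the scale that happens to fit the noise better. Weighing this random gain against the cost of switching follows the idea of Imry and Ma (1975).

### 3.2 Collapse of the global optimum

A collapsed formation cannot reproduce the true displacements, which costs at most $(v/Ns)^2$ per sample. The next result shows that it wins whenever this is less than the gain.

**Theorem 2.** *Under Assumptions 1 and 2, fix $\lambda>v/\sqrt{\gamma_*}$. There are $C$ and $N_0$ with the following property. Let $N\ge N_0$, $s\ge\lambda/N$, $0\le k\le N$ and $1\le u\le\sqrt N$. With probability at least $1-Ce^{-u}$, for every prior term $F$, every MAP estimate satisfies*

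$$
|\hat x_k|\le Cus \tag{2}
$$

*provided that one of the following holds:*

*a) $k>C(|\hat x_0|/s+u)$;*

*b) $\sup F-\inf F\le u$.*

The proof is in Appendix II. For a flat prior, taking $u=3\log N$ gives $\max_k|\hat x_k|=O_P(s\log N)$.

**Remark 2.** Suppose that the prior confines $x_0$ to a fixed bounded set. It may even specify $x_0$ and $\theta$ exactly. By condition a), the collapse is delayed by only $O(1/s)$ samples, a vanishing fraction of the window when $Ns\to\infty$. In particular, with any fixed nonzero Brownian drift, the estimate $\hat x_N$ of the current formation tends to zero in probability.

### 3.3 The case of a nearly regular tetrahedron

The proof of Theorem 1 does not give a useful numerical value of $\gamma_*$. A different construction does so for a basic formation.

**Proposition 1.** *Let $n=4$, and let $y$ consist of the twelve unsigned face angles. There are $\sigma_1>0$ and a neighborhood $\mathcal U$ of the regular tetrahedra with the following property. If $\sigma\le\sigma_1$ and $x^*(t)\in\mathcal U$ for all $t$, then Assumptions 1 and 2 hold and $\gamma_*>0.98$.*

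Appendix III contains the proof. Theorem 2 then applies whenever $v/N\le0.98s$. Collapse thus occurs at a per-sample signal-to-noise ratio close to one, however precise the angle sensors are.

## 4 Consistent relative localization

To show that the collapse is not caused by a lack of information, we need the noiseless problem to be solvable. The paths compatible with exact self-displacements are

$$
z_{a,\theta}(t)=x^*(0)+a+\Pi R_\theta\big(p(t)-p(0)\big),\qquad a\in\mathcal X.
$$

**Assumption 3.** The motion is *localizable* in the following sense:

a) $\alpha$ is not constant, and $y(z_{a,\theta}(t))=\alpha(t)$ for almost all $t$ only if $(a,\theta)=0$;

b) the derivative of $(a,\theta)\mapsto y(z_{a,\theta}(\cdot))\in L^2$ at zero is injective;

c) for every $\theta$, $\Pi R_\theta\dot p(t)\ne0$ for almost all $t$.

**Remark 3.** Condition c) holds if, at almost every instant, two robots have different speeds. For the second angle set of Remark 1, conditions a) and b) hold if the linear system in Theorem 2 of Liang et al. (2026) has full column rank at some three instants.

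Indeed, their equation has the form $A(y(x))x=0$. A path as in a) satisfies $A(\alpha(t))z_{a,\theta}(t)=0$ for all $t$ by continuity, so it solves their system. Differentiating the equation shows that a kernel vector in b) solves the homogeneous system. The constant path $x^*(0)$ would also solve the homogeneous system if $\alpha$ were constant.

**Theorem 3.** *Under Assumptions 1–3, suppose that $s\sqrt N\to0$ and $F(x_0^*,0)-\inf F=O_P(1)$.*

*a) There is $\lambda_0>0$ such that, if $\bar s\le\lambda_0/N$, all minimizers of $J_{\bar s}$ satisfy*

$$
\operatorname{err}(\hat x,\hat\theta)=O_P\big(N^{-1/2}+s\sqrt N\big). \tag{3}
$$

*b) For every $\lambda>0$ there is $r>0$ such that, if $\bar s\le\lambda/N$, all minimizers of $J_{\bar s}$ over the tube $\{\operatorname{err}\le r\}$ satisfy (3).*

**Proposition 2.** *Under Assumption 1, there is $c>0$ with the following property for all large $N$ and all $s$. There is a motion $p'$, obtained from $p$ by scaling or by shifting individual robots, such that every estimator has error at least $c\,(N^{-1/2}+\min\{1,s\sqrt N\})$ with probability at least $1/4$ under one of $p$ and $p'$.*

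These results are proved in Appendices IV and V. Taking $\bar s=s$ in Theorem 3 covers the MAP estimator below the threshold. Taking $\bar s=\min\{s,\lambda_0/N\}$ gives a reweighted estimator, which deliberately overtrusts the odometers. Table 2 compares the two.

**Table 2.** Orders of magnitude under Assumptions 1–3 with a flat prior, where $\lambda$ is as in Theorem 2.

| Displacement noise | Optimal error | MAP estimate | Reweighted estimate |
|---|---|---|---|
| $s\le\lambda_0/N$ | $N^{-1/2}$ | Optimal rate | Optimal rate |
| $\lambda/N\le s\ll N^{-1/2}$ | $s\sqrt N$ | Collapses to size $O_P(s)$ | Optimal rate |
| $cN^{-1/2}\le s\ll1$ | Does not vanish | Collapses to size $O_P(s)$ | Not covered |

## 5 Extensions

### 5.1 The case of using a local solver

**Corollary 1.** *Under Assumptions 1–3, let $F=0$ and $s=\lambda/N$ with fixed $\lambda>v/\sqrt{\gamma_*}$. With probability tending to one, $J_s$ has a local minimum with error $O_P(N^{-1/2})$. In contrast, all MAP estimates satisfy $\max_k|\hat x_k|=O_P(N^{-1}\log N)$.*

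*Proof.* The cost is continuous on the compact tube of Theorem 3b), so it attains its minimum there. By (3), this point is interior with probability tending to one. The second claim is Theorem 2. ∎

In this regime, a solver that stays near a good initial value can succeed, while a certified global solver must fail. Our results therefore do not conflict with the experiments of Liang et al. (2026), whose algorithm uses a local solver and a sliding window.

### 5.2 The case of using bearing measurements

Theorems 1–3 use only the boundedness and scale invariance of $y$ and the stated assumptions. They therefore also apply to bearings measured in a common frame with additive Gaussian noise. For two robots, let $y$ be the unit vector from one to the other. It has rank two and no nonzero discontinuity. Theorem 2 then holds for every collision-free $C^1$ motion and every $\sigma>0$.

## 6 Conclusion

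For a nondegenerate motion with Gaussian noise and sufficiently precise angles, dense sampling collapses the global MAP estimate once the displacement per sample falls below a constant multiple of its noise. For localizable motions and a flat prior, this threshold is sharp in order. Changing one weight then restores the optimal rate whenever consistent estimation is possible. The results are asymptotic, and they do not determine the behavior for $Ns$ between $\lambda_0$ and $v/\sqrt{\gamma_*}$.

## Appendix I: Proof of Theorem 1

By continuity of $\gamma$, it suffices to fix $w=x^*(t)$ and prove $\gamma(y(w))>0$. Put $h(x)=(y(x)-y(w))/\sigma$ and expand

$$
h(w+z)=Hz+Q(z)+O(|z|^3), \tag{4}
$$

where $H\ne0$ is linear and $Q$ is quadratic. Since $h$ is bounded, (4) holds for all $z\in\mathcal X$.

By the constant rank theorem, each $\tau\in\ker H$ is tangent at $w$ to a smooth curve on which $h=0$. Expanding along that curve shows that $Q(\tau)$ lies in the range of $H$. With $H^+$ the pseudoinverse, this reads

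$$
HH^+Q(\tau)=Q(\tau)\qquad(\tau\in\ker H). \tag{5}
$$

Write $g=(\eta_k,\zeta_k)_{k=1}^T$ and $\Psi(X)=(h(X_k),\Delta X_k)_{k=1}^T$, so that $\mathcal C(X)=|g-\Psi(X)|^2$.

**Step 1: two linear fits.** Let $j$ be a large integer and $T=3j^7$. We use two schedules $r_0,\dots,r_T$ for the scale. Schedule A is constant at $j^4$. Schedule B rises linearly from $j^4$ to $2j^4$ during the first third, stays there during the second, and returns linearly during the last.

For either schedule, consider the sequences $e_0,\dots,e_T$ in $\mathcal X$ that vanish at all multiples of $j^6$. These multiples divide the window into $3j$ blocks. Define the injective linear map

$$
\Lambda e=(He_k/r_k,\ \Delta e_k)_{k=1}^T,
$$

and let $P$ be the orthogonal projection onto its range. The range has codimension $mT+3Dj$.

Now define the random sequence $e$ by $\Lambda e=Pg$. It is centered Gaussian with covariance $(\Lambda^{\mathrm T}\Lambda)^{-1}$ and is independent of $(I-P)g$. Split $e_k=\tau_k+\nu_k$ along $\ker H$ and its orthogonal complement. The quadratic form $|\Lambda e|^2$ splits accordingly.

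On the blocks, $\tau$ consists of independent Gaussian random-walk bridges. Hence

$$
\mathbb E|\tau_k|^2\le Dj^6,\qquad \mathbb E|\tau_k-\tau_l|^2\le D|k-l|.
$$

Every admissible deterministic sequence $\nu$ in $(\ker H)^\perp$ satisfies

$$
|\nu_k|^2\le2\Big(\sum_l|\nu_l|^2\Big)^{1/2}\Big(\sum_l|\Delta\nu_l|^2\Big)^{1/2}\le Cj^4|\Lambda\nu|^2.
$$

The variance of a linear functional of the random $\nu$ is its maximal square on $\{|\Lambda\nu|\le1\}$. Therefore $\mathbb E|\nu_k|^2\le Cj^4$.

**Step 2: realizing each fit by a path.** Let $\bar\tau$ interpolate $\tau$ linearly between multiples of $j^4$. Set

$$
f_k=-H^+Q(\bar\tau_k)/r_k,\qquad X_k=r_kw+e_k+f_k.
$$

Then $X_0=X_T=j^4w$. In this step, $O(\cdot)$ bounds hold in every fixed $L^q$ norm, uniformly in $k$. Step 1 and Gaussianity give

$$
e_k,\ \bar\tau_k=O(j^3),\qquad e_k-\bar\tau_k=O(j^2),\qquad \Delta\bar\tau_k=O(j^{-2}).
$$

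Since $|\Delta r_k|\le j^{-3}$, Hölder's inequality yields $f_k=O(j^2)$ and $\Delta f_k=O(j^{-3})$. By scale invariance, (4) and (5),

$$
h(X_k)-\frac{He_k}{r_k}=\frac{Q(e_k+f_k)-Q(\bar\tau_k)}{r_k^2}+O(j^{-3})=O(j^{-3}).
$$

Also, $\Delta X_k-\Delta e_k=w\,\Delta r_k+\Delta f_k=O(j^{-3})$.

Thus $\Psi(X)=Pg+b$ with $\mathbb E|b|^2\le CTj^{-6}\le Cj$. The vector $b$ is a function of $e$, so it is independent of $(I-P)g$, and $\mathbb E\langle(I-P)g,b\rangle^2\le\mathbb E|b|^2$. Expanding the square gives

$$
\mathbb E\,\Big|\,\mathcal C(X)-|(I-P)g|^2\Big|\le Cj. \tag{6}
$$

**Step 3: the two fits differ.** Consider one of the $j$ blocks in the middle third, starting at $k_0$. A basis of the admissible sequences supported on it is

$$
e_k=z\sin\big(\pi l(k-k_0)/j^6\big),\qquad1\le l<j^6,
$$

where $z$ runs through an orthonormal eigenbasis of $H^{\mathrm T}H$. This basis is orthogonal for both forms $\sum|He_k|^2$ and $\sum|\Delta e_k|^2$. Hence the images of distinct basis elements are orthogonal, whichever of $\Lambda_A$ and $\Lambda_B$ is applied to each.

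Fix $z$ with $\beta=|Hz|>0$. The angle between $\Lambda_Ae$ and $\Lambda_Be$ equals the angle between $(\beta,\omega_l)$ and $(\beta/2,\omega_l)$, where

$$
\omega_l=2j^4\sin\big(\pi l/(2j^6)\big).
$$

For $j^2\le l\le2j^2$ we have $2\le\omega_l\le2\pi$, so the sine of this angle is at least $c$. Over all middle blocks, we obtain at least $j^3$ orthonormal vectors in the range of $P_A$, each at distance at least $c$ from the range of $P_B$. Consequently, $M=P_A-P_B$ satisfies $|M|\ge cj^{3/2}$.

**Step 4: choosing the better fit.** The matrix $M$ is symmetric and traceless. For $Z=g^{\mathrm T}Mg$,

$$
\mathbb EZ^2=2|M|^2,\qquad \mathbb EZ^4=12|M|^4+48\operatorname{tr}M^4\le60|M|^4.
$$

Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge|M|/3$. Using (6) and $\min(a,b)=(a+b-|a-b|)/2$, we obtain

$$
\mathbb E\min\{\mathcal C(X^A),\mathcal C(X^B)\}\le mT+Cj-cj^{3/2}.
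$$

Fix $j$ so that the right side is at most $mT-1$. Concatenate $l$ such loops, and add one step from the origin and one step back to it. This gives $\mathcal E_{lT+2}\le l(mT-1)+C'$, with $C'$ independent of $l$. Letting $l\to\infty$ yields $\gamma(y(w))\ge1/T$. ∎

## Appendix II: Proof of Theorem 2

Put $h_k(x)=(y(x)-\alpha(t_k))/\sigma$ and $G_k=1+|\eta_k|^2+|\xi_k|^2$. *Blocks of length $L$* are the integer intervals $(iL,(i+1)L]$ contained in $(0,N]$. We first prove two lemmas.

**Lemma 1.** *Fix $L$, $C_0$, $\mu\ge0$ and $\epsilon>0$. Let $Z_B$ be independent variables indexed by the blocks of length $L$, with $\mathbb EZ_B\le\mu L$ and $|Z_B|\le C_0\sum_{k\in B}G_k$. For any index $k_*$ and $u\ge1$, with probability at least $1-Ce^{-u}$, all $0\le a<b\le N$ satisfy*

$$
\sum_{B\subset(a,b]}Z_B\le(\mu+\epsilon)(b-a)+C\Gamma(a,b),
$$

*where $\Gamma(a,b)=u+\log(2+|a-k_*|+|b-k_*|)$.*

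*Proof.* The variables have uniformly bounded exponential moments near zero. Hence $\mathbb E\exp\{\beta(Z_B-(\mu+\epsilon)L)\}\le1$ for some fixed $\beta>0$. With $C=3/\beta$, Markov's inequality bounds the failure probability for one interval by $e^{-3\Gamma(a,b)}$. These bounds sum to at most a constant times $e^{-u}$. ∎

Next define

$$
\kappa=(\rho/\sigma-\sqrt m)^2-m,\qquad \phi(t,x)=\min\{|y(x)-\alpha(t)|^2/\sigma^2,\ \kappa\}.
$$

By Assumption 2, $0<\kappa<\rho^2/\sigma^2$, and $\phi=\kappa$ near every nonzero discontinuity of $y$. Thus $\phi$ is continuous for $x\ne0$.

**Lemma 2.** *For every $\epsilon>0$ there are $L$ and $\delta>0$ with the following property for large $N$. Each block $B$ of length $L$ has a variable $Z_B$, depending only on $(\eta_k)_{k\in B}$, with $0\le Z_B\le C\sum_BG_k$ and $\mathbb EZ_B\le\epsilon L$, such that*

$$
\sum_{k\in B}|\eta_k-h_k(x_k)|^2\ge\sum_{k\in B}\big(m+\phi(t_k,x_k)\big)-Z_B \tag{7}
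$$

*for all nonzero $x_k$ whose directions $x_k/|x_k|$ are pairwise within $\delta$.*

*Proof.* Given $\epsilon'>0$, cover the unit sphere by open sets of two kinds. On a set of the first kind, $y$ oscillates by at most $\sigma\epsilon'$. On a set of the second kind, $|y-\alpha(t)|\ge\rho$ for all $t$. Take $\delta$ smaller than a Lebesgue number of this cover, so that all the directions lie in one set.

In the first case, for large $N$, all $h_k(x_k)$ are within $2\epsilon'$ of one vector of norm at most $C_1=2\sup|y|/\sigma$. The left side of (7) is then at least

$$
\sum_B\big(|\eta_k|^2+|h_k(x_k)|^2\big)-2C_1\Big|\sum_B\eta_k\Big|-4\epsilon'\sum_B|\eta_k|.
$$

In the second case, each term is at least $\psi_k=(\rho/\sigma-|\eta_k|)_+^2$, and Jensen's inequality gives $\mathbb E\psi_k\ge m+\kappa$. So (7) holds in both cases with

$$
Z_B=\Big|\sum_B(|\eta_k|^2-m)\Big|+2C_1\Big|\sum_B\eta_k\Big|+4\epsilon'\sum_B|\eta_k|+\Big|\sum_B(\psi_k-\mathbb E\psi_k)\Big|.
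$$

Since $\mathbb EZ_B\le C(\sqrt L+\epsilon'L)$, it remains to take $\epsilon'$ small and $L$ large. ∎

We now prove the theorem for a given index $k_*$ and a given $u$. Define $\epsilon>0$ by $7\epsilon=\gamma_*-v^2/\lambda^2$, and note that $7\epsilon\le m$. Rescale by $X=x/s$, and put $U_k(\theta)=\Pi R_\theta(d_k/s+\xi_k)$, so that $|U_k|\le v/\lambda+|\xi_k|$. The cost of the interval $(a,b]$ is

$$
J_{(a,b]}(X,\theta)=\sum_{a<k\le b}\big(|\eta_k-h_k(X_k)|^2+|\Delta X_k-U_k(\theta)|^2\big).
$$

We apply Lemma 1 a bounded number of times and work on the intersection of the resulting events. Its first application gives

$$
\sum_{a<k\le b}G_k\le C\big(b-a+\Gamma(a,b)\big). \tag{8}
$$

**Step 1: large formations are expensive.** Take $L$ and $\delta$ from Lemma 2. Choose $K\ge1$ so large that the event

$$
E_B=\Big\{\sum_B(v/\lambda+|\xi_k|)>\delta K/2-L\sqrt m\Big\}
$$

has probability at most $\epsilon/m$.

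Suppose that $|X_k|\ge K$ on $B$. If the directions are pairwise within $\delta$, then (7) applies. Otherwise $\sum_B|\Delta X_k|\ge\delta K/2$. Outside $E_B$, this gives $\sum_B|\Delta X_k-U_k|\ge L\sqrt m$, so the displacement cost is at least $mL$ by the Cauchy–Schwarz inequality.

In all cases the block costs at least $mL-Z_B-mL\mathbf 1_{E_B}$. By Lemma 1, for all $\theta$ and all paths with $|X_k|\ge K$ on $(a,b]$,

$$
J_{(a,b]}(X,\theta)\ge(m-3\epsilon)(b-a)-C\Gamma(a,b). \tag{9}
$$

**Step 2: loops at the origin are cheap.** Choose $T$ with $\mathcal E_T(\alpha(t))\le(m-\gamma_*+\epsilon)T$ for all $t$. For a block $B$ of length $T$, let $W_B(\theta)$ be the infimum of its cost over paths that start and end at zero. This is the squared distance from the vector $(\eta_k+\alpha(t_k)/\sigma,\ U_k(\theta))_{k\in B}$ to a fixed set.

Fix $\theta_0$ and $k_0\in B$. Let $W'_B$ be the value obtained by replacing $\theta$, $\alpha(t_k)$ and $d_k$ with $\theta_0$, $\alpha(t_{k_0})$ and $d_{k_0}$. The vectors $\zeta_k=\Pi R_{\theta_0}\xi_k$ are standard Gaussian in $\mathcal X$. With $\bar d=\Pi R_{\theta_0}d_{k_0}/s$, every loop satisfies

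$$
\sum_B|\Delta X_k-\zeta_k-\bar d|^2=\sum_B|\Delta X_k-\zeta_k|^2+2\sum_B\langle\zeta_k,\bar d\rangle+T|\bar d|^2.
$$

Hence $\mathbb EW'_B=\mathcal E_T(\alpha(t_{k_0}))+T|\bar d|^2\le(m-6\epsilon)T$.

Distances are 1-Lipschitz, and $\alpha$ and $\dot p$ are uniformly continuous. Therefore

$$
\sqrt{W_B(\theta)}\le\sqrt{W'_B}+o(1)+C|\theta-\theta_0|\Big(\sum_BG_k\Big)^{1/2},
$$

where $o(1)$ is deterministic and uniform in $B$ and in $s\ge\lambda/N$. For a small fixed $\beta$ and large $N$, it follows that

$$
\mathbb E\sup_{|\theta-\theta_0|\le\beta}W_B(\theta)\le(m-5\epsilon)T.
$$

The zero path bounds this supremum by $C\sum_BG_k$.

Apply Lemma 1 to each of finitely many such balls covering all orientations. Concatenate the loops, and stay at zero on the fewer than $2T$ remaining steps, whose cost is bounded by (8). For all $\theta$ and $a<b$, this gives a path with $X_a=X_b=0$ and

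$$
J_{(a,b]}(X,\theta)\le(m-4\epsilon)(b-a)+C\Gamma(a,b). \tag{10}
$$

**Step 3: excursions are short.** Let $(\hat X,\hat\theta)$ be a rescaled MAP estimate. We keep $\hat\theta$ fixed and omit it from the notation. Suppose that $k_*\ge1$ and $|\hat X_{k_*}|\ge K$. Let $(a,b]\subset(0,N]$ be the maximal interval containing $k_*$ on which $|\hat X_k|\ge K$. Every subinterval of $(a,b+1]$ has

$$
\Gamma\le\Gamma_*:=u+\log(2(b-a)+4).
$$

Let $X$ agree with $\hat X$ outside $(a,b]$ and have $X_b=0$. The prior term is unchanged. If $b<N$, then $|\hat X_{b+1}|<K$, so step $b+1$ of $X$ costs at most $C\Gamma_*$ by (8). Since $\hat X$ is a minimizer,

$$
J_{(a,b]}(\hat X)\le J_{(a,b]}(X)+C\Gamma_*. \tag{11}
$$

Put $l=\lceil|\hat X_a|\rceil+1$. If $b-a>l$, let $X$ move to zero in $l$ equal steps and then follow the path in (10) on $(a+l,b]$. The first part costs at most $C(l+\Gamma_*)$. Comparing (9) with (11) gives $\epsilon(b-a)\le C(l+\Gamma_*)$. The same bound is trivial if $b-a\le l$. Absorbing the logarithm in $\Gamma_*$, we get

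$$
b-a\le C(|\hat X_a|+u). \tag{12}
$$

If $a>0$, then $|\hat X_a|<K$, so both $b-a$ and $\Gamma_*$ are at most $Cu$. Taking $X=0$ on $(a,b]$ in (11) gives $J_{(a,b]}(\hat X)\le Cu$. Therefore

$$
|\hat X_{k_*}|\le K+\sum_{a<k\le b}\big(1+|\Delta\hat X_k-U_k|^2+|U_k|\big)\le Cu. \tag{13}
$$

Under condition a), (12) excludes $a=0$, and (2) follows.

Under condition b), it remains to treat $k_*\in[0,b]$, where $(0,b]$ is the maximal initial interval, possibly empty, on which $|\hat X_k|\ge K$. We may now also set $X_0=0$, which raises the prior term by at most $u$. Comparing (9) and (10) as before gives $b\le Cu$, and hence $b<N$ for large $N$. Comparison with $X=0$ on $[0,b]$ then gives $J_{(0,b+1]}(\hat X)\le Cu$. Summing the steps backward from $|\hat X_{b+1}|<K$, as in (13), proves (2). ∎

## Appendix III: Proof of Proposition 1

Near a nonzero discontinuity of $y$, two robots nearly coincide while a third stays apart, so some face angle is close to zero. All true face angles are close to $\pi/3$. Thus Assumption 2 holds with $\rho=1/2$ for small $\sigma$. Assumption 1 holds by Remark 1.

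An orthonormal basis of $(1,1,1,1)^\perp$ identifies $\mathcal X$ isometrically with $\mathbb R^{3\times3}$. The regular tetrahedra become the positive multiples of orthogonal matrices, and $y$ is invariant under left multiplication by such matrices. It therefore suffices to bound $\gamma(y(M))$ for $M$ near $I$.

Extend $(\zeta_k)$ to an independent sequence indexed by $\mathbb Z$. Put $q=\sqrt2-1$, so that $1-q^2=2q$, and define

$$
Y_k=\sqrt q\sum_{l\ge0}q^l(\zeta_{k-l}-\zeta_{k+1+l}).
$$

Each $Y_k$ is a standard Gaussian matrix. Corresponding entries of $Y_{k-1}$ and $Y_k$ have covariance $q\,(2q/(1-q^2)-1)=0$, so these two matrices are independent. The entrywise covariances of $\zeta_k$ with $Y_k$ and $Y_{k-1}$ are $\sqrt q$ and $-\sqrt q$, respectively.

Following the rounding of Bandeira et al. (2016), let $O_k$ be the orthogonal polar factor of $Y_k$. Then $\mathbb EO_k=0$, and $\mu=\mathbb E\langle O_k,Y_k\rangle$ is the expected sum of the singular values of a standard Gaussian $3\times3$ matrix. In their notation, $\mu=3\sqrt3\,\alpha_{\mathbb R}(3)$ with $\alpha_{\mathbb R}(3)\approx0.8188$. Explicitly,

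$$
\mu=\tfrac32\sqrt\pi+2\sqrt{2/\pi}>4.25.
$$

Gaussian regression gives $\mathbb E\langle O_k-O_{k-1},\zeta_k\rangle=2\sqrt q\,\mu$. With $\beta=\sqrt q\,\mu/3$, we obtain

$$
\mathbb E|\beta\,\Delta O_k-\zeta_k|^2=9+6\beta^2-4\beta\sqrt q\,\mu=9-\tfrac23q\mu^2<4.013.
$$

Let $H$ be the Jacobian of $y$ at $M$, which has rank five. Take $X_0=X_T=0$ and

$$
X_k=\beta\,O_k(M+\sigma H^+\eta_k),\qquad0<k<T.
$$

Then $(y(X_k)-y(M))/\sigma=HH^+\eta_k+O(\sigma|\eta_k|^2)$. Each interior step has expected angle cost $12-5+O(\sigma)$ and expected displacement cost at most $4.013+O(\sigma+|M-I|)$. The two end steps have an expected cost independent of $T$. Hence

$$
\gamma(y(M))\ge12-7-4.013-C(\sigma+|M-I|),
$$

which exceeds $0.98$ when $\sigma$ and $|M-I|$ are small. ∎

## Appendix IV: Proof of Theorem 3

Let $\tilde P_k=\sum_{l\le k}\tilde d_l$. Kolmogorov's inequality gives

$$
\mu_N:=\max_k|\tilde P_k-p(t_k)+p(0)|=O_P(s\sqrt N)=o_P(1).
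$$

Given $\theta$, write any path as

$$
x_k=x_0^*+a+\Pi R_\theta\tilde P_k+w_k,\qquad w_0=0.
$$

Put $V=\sum|\Delta w_k|$ and $\omega=|a|+|\theta|+V$. If $\bar s\le\lambda/N$, the displacement term of (1) equals $\bar s^{-2}\sum|\Delta w_k|^2$, which is at least $NV^2/\lambda^2$.

We compare minimizers with the path $x_k^\circ=x_0^*+\Pi\tilde P_k$ at $\theta=0$. It has zero displacement cost and error at most $\mu_N$. All statements below hold with probability tending to one.

**Part b).** Take $r$ so small that $y$ has bounded derivatives up to order three within distance $r$ of the true curve. The tube contains $x^\circ$, so a minimizer $(x,\theta)$ over the tube satisfies

$$
\sum|h_k(x_k)|^2+\frac{NV^2}{\lambda^2}\le2\sum\langle\eta_k,h_k(x_k)-h_k(x_k^\circ)\rangle+CN\mu_N^2+O_P(1). \tag{14}
$$

We first bound the left side from below. Let $\mathcal L(t)$ be the derivative in Assumption 3b), divided by $\sigma$. Taylor expansion at $x_k^*$ gives

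$$
h_k(x_k)=\mathcal L(t_k)(a,\theta)+O(V+\mu_N+r\omega).
$$

By injectivity and convergence of Riemann sums, $\sum|\mathcal L(t_k)(a,\theta)|^2\ge cN(|a|+|\theta|)^2$. For small $r$, the left side of (14) is thus at least $c_\lambda N\omega^2-CN\mu_N^2$, where $c_\lambda>0$ does not depend on $r$.

For the right side, let $\beta_k=(a+w_k,\ R_\theta-I)$, viewed as a vector. Its maximum norm and total variation are at most $C\omega$. The difference $x_k-x_k^\circ$ is a bounded linear function of $\beta_k$, with coefficients depending only on $\xi$. Taylor expansion at $x_k^\circ$ gives

$$
h_k(x_k)-h_k(x_k^\circ)=A_k\beta_k+B_k(\beta_k\otimes\beta_k)+O(r\omega^2),
$$

where $A_k$ and $B_k$ are bounded and depend only on $\xi$.

Conditionally on $\xi$, the partial sums of $A_k^{\mathrm T}\eta_k$ and $B_k^{\mathrm T}\eta_k$ are uniformly $O_P(\sqrt N)$. Summation by parts therefore bounds the noise term in (14), uniformly over the tube, by

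$$
O_P(\sqrt N)(\omega+\omega^2)+CrN\omega^2.
$$

For $r$ small in terms of $\lambda$, the terms in $\omega^2$ are absorbed by the left side. This leaves

$$
N\omega^2\le O_P(\sqrt N)\,\omega+CN\mu_N^2+O_P(1).
$$

Thus $\omega=O_P(N^{-1/2}+s\sqrt N)$. Since $\operatorname{err}\le C\omega+\mu_N$, (3) follows.

**Part a).** Take $r$ from part b) with $\lambda=1$. It suffices to find $\lambda_0\le1$ for which every global minimizer lies in this tube. With $\phi$ as in Appendix II, define

$$
\Phi(a,\theta)=\int_0^1\phi(t,z_{a,\theta}(t))\,dt.
$$

Zeros of $z_{a,\theta}$ with nonzero derivative are isolated, so Assumption 3c) implies $z_{a,\theta}\ne0$ almost everywhere. By dominated convergence, $\Phi$ is continuous. By Assumption 3a), it vanishes only at the origin. If $|a|\to\infty$ and $a/|a|\to e$, then $\Phi\to\int\phi(t,e)\,dt$, which is positive because $\alpha$ is not constant. Hence there is $\epsilon>0$ such that

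$$
\Phi(a,\theta)\le4\epsilon\quad\Longrightarrow\quad\sup_t|z_{a,\theta}(t)-x^*(t)|+|\theta|\le r/2. \tag{15}
$$

There is also $\chi>0$ such that $\{t:|z_{a,\theta}(t)|<\chi\}$ has measure at most $\epsilon/(m+\kappa)$ for all $(a,\theta)$. Otherwise, a sequence of counterexamples with $\chi\to0$ would be bounded, and a limit of it would vanish on a set of positive measure.

Let $(x,\theta)$ be a global minimizer and $z=z_{a,\theta}$. Comparison with $x^\circ$ shows that its two data terms in (1) sum to at most $mN+o_P(N)$. In particular, $V\le\lambda_0\sqrt{m+1}$.

Take $L$ and $\delta$ from Lemma 2. If $k$ lies in a block and $t$ lies in that block's time interval, then

$$
|x_k-z(t)|\le V+\mu_N+vL/N.
$$

Call a block *good* if $|z(t)|\ge\chi$ somewhere in its time interval. By scale invariance, $\phi$ is uniformly continuous on $\{|x|\ge\chi/2\}$. So, for sufficiently small $\lambda_0$, on every good block the directions of the $x_k$ are pairwise within $\delta$ and $|\phi(t_k,x_k)-\phi(t,z(t))|\le\epsilon$.

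The good blocks cover $[0,1]$ except for a set of measure at most $\epsilon/(m+\kappa)+L/N$. By Chebyshev's inequality, $\sum_BZ_B\le\epsilon N+o_P(N)$. Summing (7) over the good blocks gives

$$
\sum|\eta_k-h_k(x_k)|^2\ge N\big(m+\Phi(a,\theta)-3\epsilon\big)-o_P(N).
$$

The left side is at most $mN+o_P(N)$, so $\Phi(a,\theta)\le4\epsilon$. By (15), $\operatorname{err}(x,\theta)\le r/2+V+\mu_N$, which is at most $r$ for small $\lambda_0$. ∎

## Appendix V: Proof of Proposition 2

We use the two-point method (Tsybakov, 2009, Chapter 2). If two laws have Kullback–Leibler divergence at most $1/2$, Pinsker's inequality shows that every test errs with probability at least $1/4$ under one of them. Under that law, the corresponding estimator misses by at least half the distance between the two formations.

First take $p'=(1+c\min\{1,s\sqrt N\})\,p$. The angles have the same law under both motions, and the divergence of the displacement measurements is at most $c^2v^2/2$. The initial formations differ by $c\min\{1,s\sqrt N\}\,|x_0^*|$.

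Next take $p'=p+cN^{-1/2}e$ for a unit vector $e\in\mathcal X$. Now the displacements have the same law, and the divergence of the angle measurements is at most $Cc^2$. The initial formations differ by $cN^{-1/2}$.

Choose $c$ small, and use the alternative with the larger separation. ∎
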